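# The Optimal Trade-off between Rounds and Accuracy in Feature Selection over $p$-Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well features can be selected under a $p$-system constraint when feasibility can be tested in only $T$ parallel rounds. The fair feature selection algorithm of Quinzan et al. [2022] spends about $\sqrt r$ such rounds on a constraint of rank $r$. For all $p$ bounded away from $1$, we determine the best approximation ratio for every $T$, up to polylogarithmic factors. With polynomially many queries and restricted condition number $\kappa$, it is
$$\widetilde\Theta\Big(\frac1\kappa\min\Big\{\frac{T^3}{r},\ \frac{T}{\sqrt{pr}},\ \frac1p\Big\}\Big).$$
The lower bound allows arbitrarily adaptive gradient queries, while the matching algorithm evaluates one gradient. For $(r/p)^{1/4}\ll T\ll(r/p)^{1/2}$, both improve on the known bounds by polynomial factors, even for the task of finding a large feasible set.

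## 1 Introduction

Feature selection asks for a small set of variables that supports a good model. Given a measure of fit $l:\mathbb R^n\to\mathbb R$, let $\beta^{(S)}$ maximize $l$ among the vectors supported on $S$. Requirements such as sparsity or fairness define a family $\mathcal I$ of feasible sets, and the goal is to approximate
$$\mathtt{OPT}=\max_{S\in\mathcal I}f(S),\qquad f(S)=l(\beta^{(S)})-l(\mathbf 0).$$

Quinzan et al. [2022] study this problem when $\mathcal I$ is a $p$-system of rank $r$ and $l$ has restricted condition number $\kappa$. For a fixed tolerance, they state a ratio of order $1/(p\kappa^3)$, with $O(\log n)$ rounds of gradient queries and $O(\sqrt r\log n)$ rounds of independence queries. The second bound dominates. It comes from the random-prefix procedure of Karp et al. [1988], and they note that its tightness is unknown.

The same gap is recorded by Quinzan et al. [2021]. The known lower bound for a constant ratio is $\widetilde\Omega(n^{1/3})$ rounds, and it uses partition matroids [Karp et al., 1988, Balkanski et al., 2019]. For matroid bases, Khanna et al. [2025] broke the square-root barrier. Their method deletes elements spanned by the remaining ones, which does not preserve the rank of a $p$-system. This leads to our question: *What is the best approximation attainable with $T$ rounds of feasibility tests?*

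**Our Contribution.** We answer this question with a lower bound and a matching algorithm. Define
$$s_p(T,r)=\min\big\{T^3,\ T\sqrt{r/p},\ r/p\big\}.$$

**Theorem 1.1 (informal).** *Let $p\ge1+\Omega(1)$, $r\gg p\log n$ and $n\ge12\kappa r$. Among randomized algorithms with polynomially many queries and $T$ rounds of independence queries, the best worst-case ratio is $s_p(T,r)/(\kappa r)$, up to factors polylogarithmic in $n$.*

The quantity $s_p(T,r)$ is the size of the largest feasible set that can be guaranteed in $T$ rounds. The table compares it with the guarantee obtained by stopping the procedure of Karp et al. early, and with the limits given by earlier constructions. Logarithms are omitted.

| Rounds | Earlier guarantee | Earlier limit | This paper (tight) |
|---|---|---|---|
| $T\le(r/p)^{1/4}$ | $T^2$ | $T^3$ | $T^3$ |
| $(r/p)^{1/4}\le T\le(r/p)^{1/2}$ | $T^2$ | $\min\{T^3,r/p\}$ | $T\sqrt{r/p}$ |
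| $T\ge(r/p)^{1/2}$ | $r/p$ | $r/p$ | $r/p$ |

**Technical Overview.** The lower bound needs a constraint that reveals little in each round, although the bases of every restriction have comparable sizes. We take random committees of geometrically increasing size, and we require approval from one member of each. A query large enough to say something about a later committee is rejected by an earlier one. Conversely, a small set is constrained by few committees, and each of them blocks few features. This gives the $p$-system property.

The algorithm grows many random feasible sets, and it discards a feature once about a $1/t$ fraction of the sets block it. In a $p$-system, if the sets have size $s$, then the discarded features have rank $O(pts)$. The main difficulty is that a small group of features might become blocked in all the sets at once, and stall them all. We rule this out by moving future random choices into the past of the process, which barely changes its law. Hence different sets meet a common obstacle at well-spread times. The algorithm reaches size about $\min\{tT^2,\ r/(pt)\}$ for any $t\lesssim T/\log T$, and optimizing $t$ gives the three regimes.

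## 2 Preliminaries

*Notation.* We write $S+e$ for $S\cup\{e\}$, and $\mathbf 1_S$ for the indicator vector of $S$. For $S\in\mathcal I$, the set of features *blocked* by $S$ is
$$\operatorname{cl}(S)=S\cup\{e: S+e\notin\mathcal I\}.$$
The letters $c,C$ denote positive absolute constants, which we do not optimize.

### 2.1 Problem Formulation

**Definition 2.1 (RSC, RSM).** The function $l$ is restricted strongly concave and smooth with parameters $0<m\le M$ if
$$-\tfrac m2\|y-x\|^2\ \ge\ l(y)-l(x)-\langle\nabla l(x),y-x\rangle\ \ge\ -\tfrac M2\|y-x\|^2$$
whenever $x$, $y$ and $x-y$ are $2r$-sparse. We put $\kappa=M/m$.

**Definition 2.2 ($p$-systems).** A nonempty downward-closed family $\mathcal I$ is a $p$-system if, for every $X$, any two maximal feasible subsets (*bases*) of $X$ differ in size by a factor of at most $p$. Its rank is the largest size of a feasible set.

We use two consequences. First, $\operatorname{cl}$ is monotone on feasible sets. Second, $S$ is a base of $\operatorname{cl}(S)$, so
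$$|O\cap\operatorname{cl}(S)|\le p|S|\qquad\text{for all }O,S\in\mathcal I.\tag{1}$$

### 2.2 Fairness as a $p$-System

In the feature-apriori notion of procedural fairness [Grgić-Hlača et al., 2018], each user objects to certain features. A set is acceptable if enough users object to none of its elements. Our main hard instance asks for one approving member in each of several committees, together with a sparsity bound. Regarding each tuple of members as a single user turns the committee rule into a feature-apriori constraint.

### 2.3 The Computational Model

The gradient oracle returns $\nabla l(\beta^{(S)})$ for any set $S$, feasible or not. The independence oracle reports whether $S\in\mathcal I$.

A *$(T,Q)$-algorithm* is a randomized algorithm that makes at most $Q$ queries in total, and that asks its independence queries in at most $T$ batches. Its gradient queries may be fully adaptive, and its computation is unrestricted. An infeasible output counts as the empty set.

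## 3 Algorithmic Overview

The main subroutine is $\mathrm{Halve}(Y,t,T)$. It takes a set $Y$ of $N$ features and integers $t,T$ that are *admissible*, meaning
$$t\ge10^4,\qquad T\ge10^8\,t\ln t.$$
Put $\tau=1/t$ and $\alpha=\lceil N/T\rceil$. The subroutine builds a *schedule*, consisting of live sets $Y\supseteq X_0\supseteq X_1\supseteq\cdots$ and subsets $A_j\subseteq X_j$ of size $\alpha$.

**Scans.** A *stream* is a Poisson process on $Y\times(0,\infty)$ in which every label arrives at rate one. A *scan* from $S\in\mathcal I$ with live set $X$ starts with $P=S$, and it reads a stream in time order. It skips all labels outside $X\setminus\operatorname{cl}(S)$. Any other label is added to $P$, unless it lies in $\operatorname{cl}(P)$, in which case the scan stops. We denote the stopping label by $b$ and the elapsed time by $\theta$.

A scan is one step of the procedure of Karp et al. [1988]. It takes one round to find $\operatorname{cl}(S)$ and one round to test at most $N+1$ prefixes.

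**Trajectories.** A *trajectory* has its own main stream, a pointer $\rho$ into that stream, and a feasible set $S$. Initially $\rho=0$ and $S=\emptyset$. In phase $j$, it makes one of three moves, chosen uniformly at random.

1. Scan the main stream from time $\rho$, with live set $X_j$. Set $S\gets P$ and $\rho\gets\rho+\theta$.
2. Scan a fresh stream, with live set $X_j$. Set $S\gets S+b$.
3. Add independent uniform labels from $A_j$ to $S$, stopping at the first label that the current set blocks.

If $X_j\subseteq\operatorname{cl}(S)$, a scan never stops, and moves 1 and 2 do nothing. Every move keeps $S$ feasible. Move 1 provides the growth. Moves 2 and 3 ensure that the conflicts arising in our analysis actually block features.

Let $S_j$ be the set at the start of phase $j$. For a fixed schedule, define
$$h_j(e)=\mathbb P[e\in\operatorname{cl}(S_j)],\qquad q^k_j(e)=\mathbb P[e\in\operatorname{cl}(S_{j+1})\setminus\operatorname{cl}(S_j)\mid\text{move $k$ in phase $j$}].$$
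We write $q_j=(q_j^1+q_j^2+q_j^3)/3=h_{j+1}-h_j$.

> **Algorithm 1: $\mathrm{Halve}(Y,t,T)$**
>
> If $N\le T$, find a base $S$ of $Y$ sequentially and return $(S,Y)$. Otherwise, set $X_{-1}=Y$, and start one output trajectory and all test trajectories. For $j=0,1,\dots,24T$:
>
> 1. Estimate $h_j$, and set $X_j=\{e\in X_{j-1}:\hat h_j(e)\le3\tau/4\}$.
> 2. If $|X_j|\le N/2$ or $j=24T$, return the set $S$ of the output trajectory and $D=Y\setminus X_j$.
> 3. Estimate $q_j^1$, and let $A_j$ consist of the $\alpha$ features of $X_j$ with the largest estimates.
> 4. Advance all remaining trajectories by one phase, in parallel.

Each estimated vector is an empirical average over its own group of $O(t^2\log(nT))$ test trajectories, which is then discarded. The group used in step 3 makes move 1. A phase takes $O(1)$ rounds. Removing frequently blocked features is related to the removal of elements that often lie in circuits by Khanna et al. [2025].

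**Selecting features.** The complete algorithm weights features by one gradient, as in oblivious selection [Elenberg et al., 2018]. It does not need to know $p$, $r$, $m$ or $M$.

> **Algorithm 2**
>
> 1. Query $g=\nabla l(\mathbf 0)$, and put $W(S)=\sum_{e\in S}g_e^2$ and $T'=10^{13}T$.
> 2. In parallel, for every level set $Y=\{e:g_e^2\ge g_{e'}^2\}$ with $e'\in[n]$, and for every $t$ admissible with $T'$, repeat $\lfloor\log_2n\rfloor+1$ times: $(S,D)\gets\mathrm{Halve}(Y,t,T')$ and $Y\gets Y\setminus D$.
> 3. Among all the sets $S$ produced, return one of largest weight $W(S)$.

## 4 Approximation Guarantees

We first bound the ratio of every algorithm. Throughout, $S^*$ denotes the output.

**Theorem 4.1.** *Let $p,\kappa,T\ge1$, and let the integers $Q,n,r$ satisfy $Q\ge n\ge12\kappa r$ and $r\ge32p\ln Q$. For every $(T,Q)$-algorithm, there are a $p$-system of rank $r$ on $[n]$ and a function $l$, satisfying Definition 2.1 on all of $\mathbb R^n$ with $M/m=\kappa$, such that*
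$$\frac{\mathbb E f(S^*)}{\mathtt{OPT}}\le\frac{C}{\kappa r}\min\Big\{T^3\ln Q,\ \ T\sqrt{\frac{r\ln Q}{p-1}},\ \ \frac rp\Big\}.$$

The proof is in Appendix A. The middle term, read as $\infty$ when $p=1$, comes from the committee construction. The other two terms adapt known constructions. The next theorem, proved in Appendix B, matches all three.

**Theorem 4.2.** *Let $n\ge2$ and $1\le T\le n$. Algorithm 2 makes one gradient query, and $\operatorname{poly}(n)$ independence queries in $O(T\log n)$ rounds. For every $p$-system of rank $r$ and every $l$ as in Definition 2.1,*
$$\mathbb E f(S^*)\ge\frac{c}{\log^2n}\cdot\frac{s_p(T,r)}{\kappa r}\cdot\mathtt{OPT}.$$

To obtain Theorem 1.1, apply Theorem 4.2 with $\lfloor T/(C\log n)\rfloor$ in place of $T$. If this is zero, return the heaviest feasible singleton, which takes one round and has ratio at least $1/(\kappa r)$.

In the setting of Theorem 1.1, and up to polylogarithmic factors in both ratio and rounds, a ratio $\gamma/(p\kappa)$ with $\gamma\le1$ therefore costs
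$$1+(\gamma r/p)^{1/3}+\gamma\sqrt{r/p}\quad\text{rounds}.$$
The ratio stated by Quinzan et al. [2022] corresponds to $\gamma=\Theta(\kappa^{-2})$. For fixed $p>1$ and $\kappa$, Theorem 4.1 shows that it requires $\Omega(\sqrt{r/\log n})$ rounds, so their square root cannot be removed. When $p$ or $\kappa$ grows polynomially with $r$, polynomially fewer rounds suffice.

## 5 Conclusion

The accuracy of parallel feature selection over $p$-systems grows cubically in the number of feasibility rounds up to $(r/p)^{1/4}$, then linearly up to $(r/p)^{1/2}$, and then saturates. Our bounds leave polylogarithmic gaps, and they need not match when $p-1$ is polynomially small. The lower bound concerns oracle access to very large committees. It does not apply to a fairness rule given by a short explicit list of users.

# Appendix

## A Proof of Theorem 4.1

We first bound the size of the feasible sets that an algorithm can find, and we then construct the objective. We may assume $T\le Q$. Put $L=T+1$, $\Lambda=3\ln Q$ and $E=[4r]$.

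### A.1 Preliminary Results

The following lemma abstracts the round-by-round argument of Karp et al. [1988].

**Lemma A.1.** *Let $\mathcal I$ be a random family on $E$ whose truncation $\{S\in\mathcal I:|S|\le r\}$ is a $p$-system of rank $r$ with probability at least $1/2$. Let $\mathcal H_0\subseteq\dots\subseteq\mathcal H_L$ be $\sigma$-fields. For $i\in[L]$, let $\mathcal J_i$ be an $\mathcal H_i$-measurable family of sets of size at most $s$, such that*
$$\mathbb P[S\in\mathcal I\,\triangle\,\mathcal J_i\mid\mathcal H_{i-1}]\le LQ^{-3}\quad\text{for every fixed }S.\tag{2}$$
*Then there is a distribution over $p$-systems of rank $r$ on which every $(T,Q)$-algorithm using only independence queries has $\mathbb E|S^*|\le2s+2$.*

*Proof.* An oracle for $\mathcal I$ simulates one for its truncation. Fix the algorithm's coins, and regard its output as a query in round $L$. Consider the run in which round $i$ is answered according to $\mathcal J_i$. Its queries in round $i$ are $\mathcal H_{i-1}$-measurable. By (2), this run agrees with the real one except with probability $(Q+1)LQ^{-3}\le1/r$.

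When the runs agree, a feasible output belongs to $\mathcal J_L$. Otherwise it has size at most $r$. Thus $\mathbb E|S^*|\le s+1$. Conditioning on the truncation being a $p$-system of rank $r$ at most doubles this. ∎

### A.2 Random Committees

Layers of random families with growing sizes also appear in the parallel sampling lower bound of Anari et al. [2024], where they occupy disjoint blocks. Here all the layers act on the whole ground set.

**Lemma A.2.** *Let $d=\lfloor\sqrt{(p-1)r\Lambda}\rfloor$, and suppose that $1\le d\le r/L$. Then Lemma A.1 applies with $s=24L\sqrt{r\Lambda/(p-1)}$.*

*Proof.* Committee $i\in[L]$ has $\exp(2i\Lambda)=Q^{6i}$ members. Each member objects to $d$ features drawn uniformly from $E$, with all draws independent. Let $\mathcal I_i$ consist of the sets that avoid the objections of some member of committee $i$, and let $\mathcal I=\bigcap_i\mathcal I_i$.

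A member approves a fixed set $S$ with probability $\exp(-\psi(S))$, where $\psi(S)=-d\ln(1-|S|/(4r))$. Therefore
$$\psi(S)>(2i+1)\Lambda\ \Longrightarrow\ \mathbb P[S\in\mathcal I_i]\le Q^{-3},\tag{3}$$
$$\psi(S)\le(2i-1)\Lambda\ \Longrightarrow\ \mathbb P[S\notin\mathcal I_i]\le\exp(-Q^3).\tag{4}$$
Let $\mathcal H_i$ reveal the first $i$ committees, and put
$$\mathcal J_i=\{S\in\mathcal I_1\cap\dots\cap\mathcal I_i:\ \psi(S)\le(2i+1)\Lambda\}.$$
If $\psi(S)>(2i+1)\Lambda$, then (2) follows from (3). Otherwise it follows from (4), applied to the committees after $i$. Since $\psi(S)\ge d|S|/(4r)$, the sets in $\mathcal J_i$ have size at most $12L\Lambda r/d\le s$.

It remains to check the truncation. Choosing one member from each committee leaves at least $4r-Ld\ge r$ features without objection, so the rank is $r$. By (4), except with probability $L2^{4r}\exp(-Q^3)\le1/2$, every $\mathcal I_i$ contains *all* sets with $\psi(S)\le(2i-1)\Lambda$. Assume that this holds.

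Let $S$ be a base of a set $X$ in the truncation. If $|S|=r$, no base is larger. Otherwise, every $e\in X\setminus S$ has $S+e\notin\mathcal I_i$ for some $i$. Using $-\ln(1-x)\le4x/3$ for $0\le x\le1/4$, we get
$$i\Lambda\le(2i-1)\Lambda<\psi(S+e)\le\frac{d(|S|+1)}{3r}.$$
This is impossible for $S=\emptyset$, and otherwise it gives $i\le d|S|/(r\Lambda)$.

In each committee, fix a member who approves $S$. If $S+e\notin\mathcal I_i$, then the fixed member of committee $i$ objects to $e$. So each committee accounts for at most $d$ features of $X\setminus S$, and
$$|X\setminus S|\le\frac{d^2|S|}{r\Lambda}\le(p-1)|S|.$$
Hence $|X|\le p|S|$, which proves the $p$-system property. ∎

### A.3 The Other Two Regimes

The next lemma rescales the partition matroid of Karp et al. [1988].

**Lemma A.3.** *Lemma A.1 applies with $s=22L^3\Lambda$.*

*Proof.* Place each feature independently and uniformly in one of the classes $E_1,\dots,E_{2L}$. Let $\mathcal I$ impose $|S\cap E_i|\le(2i)^2\Lambda$ for $i\le L$. Its truncation is a matroid. It has rank $r$ with probability at least $1/2$, because the last $L$ classes are unconstrained.

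Let $\mathcal H_i$ reveal $E_1,\dots,E_i$. Given $\mathcal H_{i-1}$, each $|S\cap E_j|$ with $j\ge i$ is binomial with mean
$$\mu_i(S)=\frac{|S\setminus(E_1\cup\dots\cup E_{i-1})|}{2L-i+1}.$$
Let $\mathcal J_i$ consist of the sets that satisfy the first $i$ constraints and have $\mu_i(S)\le(2i+1)^2\Lambda$. These have size at most $4L^3\Lambda+2L(2L+1)^2\Lambda\le s$.

By Chernoff's bound, the tail beyond $x$ of a binomial with mean $\mu$, on either side, has probability at most $\exp(-(\sqrt x-\sqrt\mu)^2)$. If $\mu_i(S)>(2i+1)^2\Lambda$, then $S$ satisfies constraint $i$ with probability at most $Q^{-3}$. Otherwise, it violates each later constraint with probability at most $Q^{-3}$. This gives (2). ∎

The last construction is the standard hidden-set example for $p$-systems; see Badanidiyuru and Vondrák [2014].

**Lemma A.4.** *Lemma A.1 applies with $s=\lceil r/p\rceil$.*

*Proof.* Let every $\mathcal J_i$ consist of all sets of size at most $s$, and let the $\sigma$-fields be trivial. Obtain $\mathcal I$ by adding all subsets of a uniformly random $r$-subset of $E$. Every base of a set $X$ has size between $\min\{s,|X|\}$ and $\min\{r,|X|\}$, so $\mathcal I$ is a $p$-system. A fixed set of size greater than $s$ is feasible with probability at most $4^{-s}\le Q^{-3}$. ∎

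### A.4 Constructing the Objective

*Proof of Theorem 4.1.* Let $s^*\ge1$ denote the minimum in the theorem. If the assumption on $d$ in Lemma A.2 fails, then $L\sqrt{r\Lambda/(p-1)}\ge r/p$, so Lemma A.4 covers the middle term. In all cases, we obtain a random $p$-system $\mathcal I$ of rank $r$ on $E$ on which independence queries find expected size at most $Cs^*$.

Replace each $e\in E$ by $\Delta=\lfloor n/(4r)\rfloor\ge2\kappa$ copies. A set is feasible if it contains at most one copy of each element and its projection lies in $\mathcal I$. Leftover features of $[n]$ belong to no feasible set. Bases project to bases of the same size, so this is again a $p$-system of rank $r$.

We now add a hidden perturbation that vanishes on typical queries, in the spirit of Svitkina and Fleischer [2011]. Choose $H\in\mathcal I$ of size $r$, as a function of $\mathcal I$. Let $\bar H$ contain all copies of its elements, and let $H^*$ contain one independent uniform copy of each. Put $u=\mathbf 1_{H^*}-\mathbf 1_{\bar H}/\Delta$ and
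$$l(\beta)=\langle\mathbf 1,\beta\rangle-\frac12\|\beta\|^2+\frac{1-1/\kappa}{2r}\Big(\langle u,\beta\rangle-\frac r4\Big)_+^2 .$$
Since $\|u\|^2\le r$, the last term is convex and $(1-1/\kappa)$-smooth. Thus Definition 2.1 holds globally with $M=1$ and $m=1/\kappa$.

The set $H^*$ is feasible. For $y\ge0$, we have $\langle u,y\mathbf 1_{H^*}\rangle=rz$ with $z=y(1-1/\Delta)$. Using $(z-1/4)_+^2\ge z^2-z/2$ and $(1-1/\Delta)^2\ge1-1/\kappa$, we get
$$\frac{l(y\mathbf 1_{H^*})}r\ge y-\frac{y^2}2+\frac{(1-1/\kappa)^2y^2}2-\frac y4\ge\frac{3y}4-\frac{y^2}\kappa .$$
Taking $y=3\kappa/8$ gives $\mathtt{OPT}\ge\kappa r/8$.

Call $S$ *typical* if $\langle u,\mathbf 1_S\rangle\le r/4$. For such a set, $\nabla l(\mathbf 1_S)=\mathbf 1-\mathbf 1_S$ vanishes on $S$. Hence $\beta^{(S)}=\mathbf 1_S$ and $f(S)=|S|/2$. For fixed $S$ and $\mathcal I$, the quantity $\langle u,\mathbf 1_S\rangle$ is a sum of $r$ independent centered variables, each in an interval of length one. By Hoeffding's inequality, $S$ is atypical with probability at most $\exp(-r/8)\le Q^{-4}$.

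Run the algorithm with every gradient query $S$ answered by $\mathbf 1-\mathbf 1_S$. This run can be simulated with the oracle for $\mathcal I$ alone, so its output has expected size at most $Cs^*$. Given $\mathcal I$, it is independent of $H^*$. Except with probability $(Q+1)Q^{-4}\le1/(\kappa r)$, its gradient queries and its output are all typical, and it then coincides with the real run. Therefore
$$\mathbb E\,\frac{f(S^*)}{\mathtt{OPT}}\le\frac{4Cs^*+1}{\kappa r}.$$
Some instance in the support satisfies the same bound. ∎

## B Proof of Theorem 4.2

The proof rests on a dichotomy that holds for every downward-closed family. Call a run of Halve *accurate* if all its estimates have error at most $\tau/4$. Given the groups used earlier, the trajectories in the next test group are independent and follow a fixed schedule. By Hoeffding's inequality, a run is accurate with probability at least $1-1/(2n)$.

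**Proposition B.1.** *Condition on the test trajectories of an accurate run of $\mathrm{Halve}(Y,t,T)$. This fixes $D$, and the output $S$ satisfies:*

1. *$\mathbb P[e\in\operatorname{cl}(S)]\ge1/(2t)$ for every $e\in D$;*
2. *either $|D|\ge|Y|/2$ or $\mathbb E|S|\ge c\,tT^2$.*

The case $N\le T$ is immediate, so assume $N>T$. Then $N/T\le\alpha\le2N/T$. Part 1 holds because a feature removed in phase $j$ has $h_j(e)\ge\tau/2$, and $h_j$ is nondecreasing in $j$.

For part 2, assume that $|D|<N/2$. Then all $24T$ phases are executed, and
$$|X_j|>N/2,\qquad h_j(e)\le\tau\quad\text{for all }e\in X_j.$$
The schedule is now fixed, and probabilities refer to the output trajectory. By the strong Markov property, the unread part of its main stream is a fresh stream at the start of every phase. Put $\varepsilon=1/100$.

### B.1 Preliminary Results

We use the Mecke equation [Last and Penrose, 2017, Theorem 4.1]. For a Poisson process $\eta$ with intensity measure $\nu$ and a measurable $F\ge0$, it states that
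$$\mathbb E\sum_{x\in\eta}F(x,\eta)=\int\mathbb E\,F(x,\eta+x)\,\nu(dx).$$

Call phase $j$ *quiet* if
$$\sum_{e\in X_j}\min\{q_j(e),\tau\}\le\alpha\tau/6.\tag{5}$$

**Lemma B.2.** *At least $12T$ phases are quiet. In a quiet phase, $q_j^1(e)\le\tau$ for every $e\in X_j\setminus A_j$.*

*Proof.* If $j$ is the last phase in which $e$ is live, then $e$ contributes at most $h_j(e)+\tau\le2\tau$ to the sums in (5), over all phases. So at most $12N/\alpha\le12T$ phases are not quiet.

Suppose that $q_j^1(e)>\tau$ for a live feature $e\notin A_j$. By accuracy, all $a\in A_j$ have $q_j^1(a)>\tau/2$, and so $q_j(a)>\tau/6$. This contradicts (5). ∎

### B.2 Inserting Arrivals into the Past

Fix a phase $j$. Write $X=X_j$, $A=A_j$ and $B=X\setminus A$. Let $\omega$ denote all the randomness of the trajectory, and let $(S,\rho)$ be its state at the start of phase $j$.

We say that an earlier phase $i$ *exposes* a feature $a\in X$ in the following cases:

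- it makes move 1 or 2, with scan result $(P,b)$, and $a\in\operatorname{cl}(P)\cup\operatorname{cl}(S_i+b)$;
- it makes move 3, and $a\in\operatorname{cl}(S_{i+1})$.

We call $a$ *harmless* for $\omega$ if no phase $i<j$ exposes it. Note that $a\notin\operatorname{cl}(\emptyset)$, since $h_j(a)<1$. Until $a$ is exposed it therefore lies in $X_i\setminus\operatorname{cl}(S_i)$, so the scans in question do stop.

**Lemma B.3.** *Each $a\in X$ is harmless with probability at least $1-2\tau$. If $a$ is harmless, then inserting an arrival $(a,v)$ into the main stream, at a new time $v\in(0,\rho)$, changes the state from $(S,\rho)$ to $(S+a,\rho)$, where $a\notin S$.*

*Proof.* Phase $i$ is the first to expose $a$ with probability at most
$$\tfrac23\big(q_i^1(a)+q_i^2(a)\big)+\tfrac13q_i^3(a)\le2q_i(a).$$
These bounds sum to $2h_j(a)\le2\tau$.

Now let $a$ be harmless. Nothing changes before the phase that reads time $v$. In that phase $a\notin P$ and $P+a\in\mathcal I$. So the new scan accepts $a$ and every label that was accepted originally. By monotonicity of $\operatorname{cl}$, it still stops at $b$.

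Consider a later scan, which by induction starts from $S_i+a$ with the same stream as before. Skipped labels are still skipped. Accepted labels are still accepted, because $a\notin\operatorname{cl}(P)$. The label $b$ is not skipped, because $a\notin\operatorname{cl}(S_i+b)$, and it still stops the scan. Hence $b$ and $\theta$ are unchanged. Likewise, move 3 accepts the same labels, because $a\notin\operatorname{cl}(S_{i+1})$. ∎

We next show that many insertions barely change the law of $\omega$. Define
$$\lambda=\min\{\alpha\rho,t^2\},\qquad w=\lfloor\varepsilon^2\lambda/t\rfloor .$$
Let $Z(\omega)$ count the arrivals of the main stream in $A\times(0,\lambda/\alpha)$.

Draw independent uniform labels $a_1,a_2,\ldots$ from $A$, and put $\omega^0=\omega$. For $1\le i\le2w$, obtain $\omega^i$ from $\omega^{i-1}$ by inserting $a_i$ at an independent uniform time in $(0,\lambda/\alpha)$. This step *succeeds* if $a_i$ is harmless for $\omega^{i-1}$ and $Z(\omega^i)\le\lambda+11t$.

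Let $\mathcal E_i$ be the event that the first $i$ steps succeed. On $\mathcal E_i$, Lemma B.3 shows that $\rho$, $\lambda$ and $w$ are unchanged. Moreover, the set of $\omega^i$ is the feasible set $S^i=S\cup\{a_1,\dots,a_i\}$, which has size $|S|+i$.

**Lemma B.4.** *Let the index $I\in\{0,\dots,2w\}$ be a function of $w$ and of independent randomness. For every measurable $\varphi\ge0$,*
$$\mathbb E[\mathbf 1_{\mathcal E_I}\varphi(\omega^I)]\le(1+\varepsilon)\,\mathbb E\varphi(\omega).\tag{6}$$
*Furthermore, $\mathbb P[\mathcal E_{2w}]\ge1-2\varepsilon$.*

*Proof.* There are no insertions when $w=0$. Fix $k\ge1$, and suppose that $\varphi$ vanishes outside $\{w=k\}$. Define
$$F((a,v),\omega)=\frac{\varphi(\omega)}{\lambda(\omega)}\,\mathbf 1\big[a\in A,\ v<\lambda(\omega)/\alpha,\ Z(\omega)\le\lambda(\omega)+11t\big].$$
The inserted point has density $1/\lambda$, and a successful step preserves $\lambda$. Applying the Mecke equation to the main stream gives
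$$\mathbb E[\mathbf 1_{\mathcal E_1}\varphi(\omega^1)]\le\sum_{a\in A}\int_0^\infty\mathbb E\,F\big((a,v),\omega+(a,v)\big)\,dv=\mathbb E\Big[\varphi\,\frac Z\lambda\,\mathbf 1[Z\le\lambda+11t]\Big].$$
On $\{w=k\}$ we have $11t/\lambda\le11\varepsilon^2/k$, so the right side is at most $(1+11\varepsilon^2/k)\,\mathbb E\varphi$.

This is an inequality between measures on the event $\{w=k\}$, which successful steps preserve. We may therefore iterate it. After at most $2k$ steps, the factor is at most $\exp(22\varepsilon^2)\le1+\varepsilon$. Averaging over $I$ and summing over $k$ proves (6).

For the last claim, the number of $A$-arrivals before time $x/\alpha$, minus $x$, is a martingale in $x$ with variance $x$. Kolmogorov's maximal inequality on $[0,t^2]$ gives $\mathbb P[Z(\omega)>\lambda+10t]\le\varepsilon$. Since $2w\le t$, outside this event the first failure can only come from a label that is not harmless. By the measure inequality above and Lemma B.3, this has probability at most $2\tau(1+\varepsilon)$ at each step. There are at most $2\varepsilon^2t$ steps, and $4\varepsilon^2(1+\varepsilon)\le\varepsilon$. ∎

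### B.3 Scans in a Quiet Phase

Put $\delta=\varepsilon(w+1)/\alpha$. Since $\varepsilon^2t\ge1$, we have $\delta\le\bar\delta:=2\varepsilon^3t/\alpha$.

**Lemma B.5.** *If phase $j$ is quiet, then a scan from $S$ with a fresh stream stops by time $\delta$ with probability at most $7\varepsilon$.*

*Proof.* By (5),
$$\bar\delta\sum_{e\in B}3\min\{q_j(e),\tau\}\le\varepsilon^3.\tag{7}$$

*Stopping in $B$.* Let $P_v$ be the set held by the scan just before time $v$. For $e\in B$, the Mecke equation gives
$$\mathbb P[b=e,\ \theta\le\bar\delta]=\int_0^{\bar\delta}\mathbb P\big[\theta>v,\ e\in\operatorname{cl}(P_v)\setminus\operatorname{cl}(S)\big]\,dv\le\bar\delta\,q_j^1(e).$$
By Lemma B.2, $q_j^1(e)\le3\min\{q_j(e),\tau\}$. By (7), the scan stops in $B$ by time $\delta$ with probability at most $\varepsilon^3$.

*Stopping in $A$.* We couple $w+1$ scans. They share fresh $B$-arrivals, and fresh times $v_1<v_2<\cdots$ of a Poisson process of rate $\alpha$. For $0\le i\le w$, scan $i$ starts from $S^i$ and receives the label $a_{i+k}$ at time $v_k$. We consider scan $i$ only on $\mathcal E_i$, and we call it *bad* if it stops at a label of $A$ by time $\delta$.

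Let $K$ count the times $v_k\le\delta$, so that $\mathbb E[K/(w+1)]=\varepsilon$. Let $\mathcal G$ be the event that

- (a) $\mathcal E_{2w}$ holds;
- (b) $K\le w$;
- (c) no $B$-arrival up to time $\delta$ has its label in $\operatorname{cl}(S^w)\setminus\operatorname{cl}(S)$.

Condition (a) fails with probability at most $2\varepsilon$. Condition (b) fails with probability at most $\varepsilon$, by Markov's inequality. For (c), each $e\in B$ satisfies
$$\mathbb P\big[\mathcal E_w,\ e\in\operatorname{cl}(S^w)\setminus\operatorname{cl}(S)\big]\le\min\{q_j^3(e),\ (1+\varepsilon)h_j(e)\}\le3\min\{q_j(e),\tau\}.$$
The bound $q_j^3(e)$ holds because, on $\mathcal E_w$, move 3 with the labels $a_1,a_2,\ldots$ produces a superset of $S^w$. The bound $(1+\varepsilon)h_j(e)$ is (6). The $B$-arrivals are independent of these events, so (7) gives $\mathbb P[\mathcal G]\ge1-4\varepsilon$.

Assume that $\mathcal G$ holds. Up to time $\delta$, no scan skips an $A$-arrival, by (a) and (b). All the scans skip the same $B$-arrivals, by (c). For $k\le K$, let $R_k$ be the set of labels of the unskipped $B$-arrivals before $v_k$. If scan $i$ stops at time $v_k$, then
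$$S^{i+k-1}\cup R_k\in\mathcal I\qquad\text{and}\qquad S^{i+k}\cup R_k\notin\mathcal I.$$
Since $\mathcal I$ is downward closed, for each $k$ this holds for at most one $i$. Hence at most $K$ of the scans are bad.

Choose $I$ uniformly from $\{0,\dots,w\}$. Then
$$\mathbb P[\mathcal E_I,\text{ and scan $I$ is not bad}]\ge\mathbb P[\mathcal G]-\mathbb E\frac K{w+1}\ge1-5\varepsilon.$$
Let $\varphi(\omega)$ be the probability that a fresh scan from the state of $\omega$ is not bad. Given $\omega$, $I$ and the first $I$ insertions, the stream of scan $I$ is fresh. So the left side equals $\mathbb E[\mathbf 1_{\mathcal E_I}\varphi(\omega^I)]$. By (6), $\mathbb E\varphi\ge(1-5\varepsilon)/(1+\varepsilon)\ge1-6\varepsilon$. Adding the two cases proves the lemma. ∎

### B.4 Growth of a Trajectory

*Proof of Proposition B.1, part 2.* Call a phase *productive* if it makes move 1, its scan has $\theta>\delta$, and at least $\delta N/8$ unskipped arrivals occur by time $\delta$. Such a phase adds at least $\delta N/8$ features, and it increases $\alpha\rho$ by at least $\varepsilon(w+1)$.

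By Markov's inequality, $S$ blocks more than half of $X$ with probability at most $2\tau\le\varepsilon$. Otherwise, the number of unskipped arrivals by time $\delta$ is Poisson with mean at least $\delta N/4\ge\varepsilon T/8$. By Chebyshev's inequality, it falls below half its mean with probability at most $\varepsilon$. Together with Lemma B.5, this shows that a quiet phase is productive with probability at least $(1-9\varepsilon)/3\ge1/4$.

By Lemma B.2, the expected number of productive phases is at least $3T$. There are $24T$ phases, so with probability at least $1/22$, at least $2T$ of them are productive. Assume that this happens.

We have $w+1\ge\max\{1,\varepsilon^2\lambda/t\}\ge\varepsilon^2(t+\lambda)/(2t)$. So while $\alpha\rho<t^2$, every productive phase multiplies $t+\alpha\rho$ by at least $1+\varepsilon^3/(2t)$. Admissibility gives
$$\big(1+\varepsilon^3/(2t)\big)^T\ge\exp\big(\varepsilon^3T/(4t)\big)\ge t^{25}\ge1+t.$$
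Hence $\lambda=t^2$ after $T$ productive phases. From then on $\delta\ge\varepsilon^3t/\alpha$, and each of the next $T$ productive phases adds at least $\varepsilon^3tT/16$ features. Thus $\mathbb E|S|\ge\varepsilon^3tT^2/352$. ∎

### B.5 From Large Sets to Good Features

*Proof of Theorem 4.2.* Each branch of Algorithm 2 makes $O(\log n)$ calls to Halve, and each call takes $O(T)$ rounds. The numbers of branches, trajectories and queries per phase are polynomial in $n$.

Fix a branch with parameter $t$, whose initial set $Y$ contains a feasible set $O'$ of size $k$. With probability at least $1/2$, all its calls are accurate. Condition on their test trajectories. If some call has $|D|<|Y|/2$, then its output has expected size at least $ctT^2$. Otherwise the sets $D$ cover the initial set $Y$, so one of them contains at least $k/(\log_2n+1)$ elements of $O'$. For that call, (1) and Proposition B.1 give
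$$p\,\mathbb E|S|\ge\mathbb E|O'\cap\operatorname{cl}(S)|\ge\frac{k}{2t(\log_2n+1)}.$$
The largest set in the branch therefore has expected size
$$\Omega\Big(\min\Big\{tT^2,\ \frac k{pt\log n}\Big\}\Big).$$

The admissible values of $t$ form an interval of integers from $10^4$ to $\Omega(T/\log n)$. Take the one closest to $T^{-1}\sqrt{k/(p\log n)}$. According to whether this target lies below, within or above the interval, the expected size is
$$\Omega\Big(\frac k{p\log n}\Big),\qquad\Omega\Big(T\sqrt{\frac k{p\log n}}\Big)\qquad\text{or}\qquad\Omega\Big(\frac{T^3}{\log n}\Big).$$
In every case it is $\Omega(s_p(T,k)/\log n)$.

Finally, maximize the two quadratic bounds of Definition 2.1, with $x=\mathbf 0$, over vectors supported on a feasible set $S$. As in Elenberg et al. [2018], this gives
$$\frac{W(S)}{2M}\le f(S)\le\frac{W(S)}{2m}.$$
Let $O$ be an optimal set, with individual weights $W_1\ge W_2\ge\cdots$. Since $\sum_{k\le r}1/k\le1+\ln r$, some $k\le r$ satisfies $kW_k\ge W(O)/(1+\ln r)$. The level set $\{e:g_e^2\ge W_k\}$ contains a feasible set of size $k$, and $s_p(T,k)/k$ is nonincreasing in $k$. Therefore
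$$\mathbb E f(S^*)\ge\frac{c\,W_k\,s_p(T,k)}{2M\log n}\ge\frac{c'}{\log^2n}\cdot\frac{s_p(T,r)}r\cdot\frac{W(O)}{2M}\ge\frac{c'}{\log^2n}\cdot\frac{s_p(T,r)}{\kappa r}\cdot\mathtt{OPT}.\qquad∎$$
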